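# Amplification of small risks in dynamic risked equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a competitive market without risk trading must stay close to the social plan when there is very little risk. The setting is a capacity-expansion form of multistage risked equilibrium, with one product, irreversible investment, and price-taking firms that have strictly monotone nested coherent risk measures. Uncertainty perturbs the profit on a unit of capacity by at most $\epsilon$ over $T$ stages. With two firms, or with a complete risk market, the initial price in every equilibrium is within $13\epsilon$ of its deterministic value. With at most two distinct risk measures it is within $13(T+1)\epsilon$. With three firms no polynomial bound holds. For any three distinct one-step risk measures, however similar, we construct a market with staggered investment whose unique equilibrium amplifies $\epsilon$ by a factor exponential in $T$. An exponentially small doubt about a terminal cost then causes a welfare loss that is bounded away from zero in every scenario. The same happens to three firms with a common risk measure, other than an expectation, if they hold suitable forward positions. We also determine the order of the worst-case exponent in terms of the distance between the risk measures.

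*Key words:* coherent risk measure, partial equilibrium, incomplete market, capacity expansion, stability

## 1. Introduction

A firm that builds a long-lived plant earns a return that depends on what its rivals build later. Their decisions depend in turn on how they value the risks that they face. If these risks cannot be traded, then each firm values them in its own way, and differences in valuation become a source of price variation for earlier investors.

This difficulty disappears in a complete market for risk. Heath and Ku (2004) and Ralph and Smeers (2015) show that agents with coherent risk measures (Artzner et al. 1999) then agree on a single risk-adjusted probability. Philpott et al. (2016) and Ferris and Philpott (2022) carry this to scenario trees, and the latter prove both welfare theorems when the risk sets are polyhedral and intersect, and the risk measures are strictly monotone. They propose the social plan as a benchmark for real markets, and they define *multistage risked equilibrium* as a model of markets in which risk is not traded. Less is known about this model. Its two-stage versions can have several equilibria (Abada et al. 2017, Gérard et al. 2018). Khajepour et al. (2025) study convergence of welfare as securities are added to a one-period exchange of risks.

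We consider a different limit, in which securities are absent and the uncertainty becomes small. Without uncertainty there is nothing to insure, and equilibrium is socially optimal. How small must the uncertainty be for this to remain approximately true? For a single decision maker, Shin et al. (2022) prove that distant perturbations have exponentially *decaying* effects in stabilizable and detectable linear-quadratic stochastic programs. We show that in a risked equilibrium such effects can grow exponentially, and that three firms are needed for this.

Large effects of small uncertainty are known in economics. Manuelli and Peck (1992) obtain them near sunspot equilibria in an overlapping-generations model, and Khorrami and Mendo (2021) construct self-fulfilling volatility under imperfect risk sharing. In Mailath et al. (2004) and Mandler (2013), investment moves the economy towards a point where later prices are indeterminate. Our market has a finite horizon and a unique equilibrium that is proportional in its price deviations to the size of the shock. The amplification accumulates from stage to stage. It is related to the failure of iterated expectations among heterogeneous agents (Harrison and Kreps 1978, Allen et al. 2006). The threshold recalls the observation of Bernheim (1984) that rationalizability determines the outcome of a linear Cournot duopoly but not that of a triopoly. We know of no earlier result of either kind for risked equilibrium.

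Our lower bounds are worst-case results. The arrival of information is chosen to suit the risk measures, and the firms take turns as the marginal investor. The upper bounds hold for all scenario trees and convex investment costs in our model.

The paper makes four contributions.

1. We bound the deviation of equilibrium prices from the deterministic plan. For the initial price the bound is independent of the horizon with two firms, and linear in the horizon with two risk measures.
2. We show that any three distinct risk measures admit exponential amplification in a market with a unique equilibrium, and that the exponent in our general upper bound has the right order.
3. We obtain the same amplification with a common risk measure that is not an expectation, when firms hold suitable forward positions.
4. We show that amplification persists under quadratic investment costs with a strong enough seasonal pattern, and disappears when their curvature is constant and the risk sets intersect.

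Section 2 gives the model, and Section 3 the upper bounds. Section 4 contains the constructions, and Section 5 discusses their implications. Appendices A, B and C prove, respectively, the preliminary lemmas, the estimates for one cycle of the construction, and the main results.

## 2. Models

Uncertainty is described by a finite scenario tree $\mathcal N$ with root $0$. Node $n$ has stage $t(n)$, parent $n_-$ and set of children $n_+$. The root is at stage $0$ and the leaves $\mathcal L$ are at stage $T$. All amounts of money are present values.

At each $n\notin\mathcal L$, firm $a\in\mathcal A$ has a *risk set* $\mathcal D_a(n)$, which is a nonempty compact convex set of strictly positive probability vectors on $n_+$. It values a random profit $f$ at
$$\mathcal E_{an}[f]=\min_{\nu\in\mathcal D_a(n)}\sum_{m\in n_+}\nu(m)f(m).$$
This is a coherent risk measure written for profits. It is strictly monotone, translation equivariant and positively homogeneous. The firm values a profit process $Z_a$ at $\theta_a(0)$, where $\theta_a=Z_a$ on $\mathcal L$ and $\theta_a(n)=Z_a(n)+\mathcal E_{an}[\theta_a]$ elsewhere.

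Firm $a$ starts with capacity $x_a(0_-)>0$ and chooses $x_a(n)\ge0$ at each $n\notin\mathcal L$. It takes as given the product price $\pi(n)$ and the price $\alpha_a(n)$ of capacity at its location. Its profits are
$$Z_a(n)=\begin{cases}(\pi(n)+e_a(n))\,x_a(n)-\alpha_a(n)\,(x_a(n)-x_a(n_-)),&n\notin\mathcal L,\\ e_a(n)\,x_a(n_-),&n\in\mathcal L.\end{cases}$$
The shocks $e_a(n)$ are the only random data. They represent operating costs, residual values or, when common to all firms, shifts in inverse demand. We put $\alpha_a(n)=e_a(n)$ on $\mathcal L$.

At stage $t$, competitive builders supply $y$ units of capacity to firm $a$ at convex cost $C_{at}(y)$. Investment is irreversible, so $C_{at}(y)=+\infty$ for $y<0$. Consumers have a nonincreasing inverse demand function $P_t$, defined on an interval $I_t$. Builders and consumers make no intertemporal decisions, so their risk attitudes play no role. Write $X(n)=\sum_a x_a(n)$.

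**Definition 1.** A *risked equilibrium* is a triple $(\pi,\alpha,x)$ in which each $x_a$ maximizes $\theta_a(0)$ and, at every $n\notin\mathcal L$ with $t=t(n)$,
$$\alpha_a(n)\in\partial C_{at}(x_a(n)-x_a(n_-))\quad(a\in\mathcal A),\qquad X(n)\in I_t,\qquad \pi(n)=P_t(X(n)).$$

This is a capacity-expansion form of the equilibrium of Ferris and Philpott (2022, Section 3.3), in the tradition of Lucas and Prescott (1971). We have simplified it by running all capacity and clearing markets with equality. Irreversibility ensures that $x_a>0$ in equilibrium.

**Lemma 1.** *Suppose $x_a>0$.*

*(i) The policy $x_a$ is optimal if and only if*
$$\alpha_a(n)=\pi(n)+e_a(n)+\mathcal E_{an}[\alpha_a],\qquad n\notin\mathcal L.\tag{1}$$

*(ii) Suppose the firm also receives cash flows that do not depend on $x_a$, such as the payoffs of securities. If $x_a$ is optimal, then for every $n\notin\mathcal L$,*
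$$\min_{m\in n_+}\alpha_a(m)\le\alpha_a(n)-\pi(n)-e_a(n)\le\max_{m\in n_+}\alpha_a(m).\tag{2}$$

## 3. Stable markets

The *deterministic plan* $(\pi^*,\alpha^*,x^*)$ is an equilibrium of the market with $e=0$ and a single scenario. We assume that one exists. By Lagrangian duality it maximizes total surplus in that market.

Let $|e_a(n)|\le\epsilon_{t(n)}$ for all $a$ and $n$, and put $\epsilon=\sum_{t=0}^T\epsilon_t$. We measure the disagreement between firms by
$$\tau=\max\{\mathcal E_{an}[f]-\mathcal E_{bn}[f]:\ a,b\in\mathcal A,\ n\notin\mathcal L,\ 0\le f\le1\}.$$

**Theorem 1.** *In every risked equilibrium, at every $n\notin\mathcal L$ with $t=t(n)$,*
$$|\pi(n)-\pi_t^*|\le(4t+13)\,\gamma\,\epsilon,$$
*where one may take*

*(i) $\gamma=(1+2\tau)^T$ in all cases;*

*(ii) $\gamma=T+1$ if the firms fall into two classes, with identical risk sets within each class;*

*(iii) $\gamma=1$ if there are two firms, even if they have other cash flows as in Lemma 1(ii).*

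The theorem also covers a complete market of Arrow-Debreu securities with prices $\mu$. A firm can then hedge the next-stage value of a unit of capacity exactly. Absence of arbitrage gives (1) with every $\mathcal E_{an}$ replaced by expectation under $\mu$. The proof of (i) applies with $\tau=0$, so $|\pi(0)-\pi_0^*|\le13\epsilon$ for any number of firms.

## 4. Staggered investment

The *staggered market* has three firms, each with initial capacity 1. The children of every non-leaf node are indexed by a fixed finite set $\mathcal M$, and $\xi_t\in\mathcal M$ is the outcome observed on entering stage $t$. The risk sets $\mathcal D_a$ and valuations $\mathcal E_a$ are the same at all nodes.

The firms take turns to build. At stage $t$ only firm $j(t)$ can do so, where
$$j(t)=2,\,1,\,3\quad\text{for}\quad t\equiv0,\,1,\,2\pmod 3.$$
It faces $C_{j(t)t}(y)=(T-t)y$ for $y\ge0$, so capacity costs 1 per stage of remaining life. The cost functions of the other two firms have domain $\{0\}$. Demand grows steadily:
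$$P_t(X)=1-g(X-4-2t),\qquad I_t=(3+2t,\,5+2t),$$
where $g:(-1,1)\to\mathbb R$ is an increasing bijection that equals the identity on $[-\frac12,\frac12]$. The deterministic plan has $\pi_t^*=1$, $\alpha_{at}^*=T-t$ and $X_t^*=4+2t$.

There is one shock. At the leaves in an event $F\subseteq\mathcal L$, firm 3 pays a decommissioning cost of $\epsilon$ per unit of capacity. Thus $e_3=-\epsilon$ on $F$, and all other shocks are zero. The outcomes $\xi_t$ matter only as news about $F$.

The intervals $I_t$ are disjoint, increasing, and lie above the initial capacity 3. Firm $j(t)$ therefore builds a positive amount at every node of stage $t$, which forces $\alpha_{j(t)}(n)=T-t$. Put $z_a(n)=\alpha_a(n)-(T-t(n))$. With $j=j(t(n))$, equation (1) becomes
$$z_a(n)=\mathcal E_a[z_a]-\mathcal E_j[z_j],\qquad \pi(n)=1-\mathcal E_j[z_j],\tag{3}$$
where the valuations are taken over $n_+$ and $z=e$ on $\mathcal L$. Backward recursion determines all prices, and $P_t$ then determines all capacities. Conversely, these prices and capacities satisfy Definition 1 by Lemma 1. *The staggered market therefore has exactly one risked equilibrium.*

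### 4.1. Three risk measures

For functions on $\mathcal M^L$, let $\mathcal E_a^L$ denote the $L$-fold nesting of $\mathcal E_a$.

**Definition 2.** A *test* of length $L$ for the ordered pair $(a,b)$ is a set $G\subseteq\mathcal M^L$ with $\mathcal E_a^L[1_G]\ge0.9$ and $\mathcal E_b^L[1_G]\le0.1$.

**Lemma 2.** *Suppose $f:\mathcal M\to[0,1]$ satisfies $\mathcal E_a[f]-\mathcal E_b[f]\ge d>0$, and has variance at most $V$ under every element of $\mathcal D_a\cup\mathcal D_b$. Then $(a,b)$ has a test of every length $L\ge40V/d^2$. Such an $f$ exists whenever $\mathcal D_b\not\subseteq\mathcal D_a$.*

Any three distinct sets can be numbered so that $\mathcal D_b\not\subseteq\mathcal D_a$ for $a<b$, by extending inclusion to a linear order. Then the pairs $(1,2)$, $(1,3)$ and $(2,3)$ have tests $G_{12}$, $G_{13}$ and $G_{23}$ of a common length $L$.

Let $T=9LK$. Divide the outcomes $\xi_1,\dots,\xi_T$ into $K$ consecutive *cycles*, each made of three *blocks* of $3L$ outcomes. The *$b$-word* of a block is the sequence of its $L$ outcomes $\xi_t$ with $j(t)=b$. A cycle *succeeds* if either

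- the 2-word of its first block is in $G_{13}$, and the 3-word of its second block is in $G_{12}$; or
- the 2-word of its first block is not in $G_{13}$, and the 1-word of its third block is not in $G_{23}$.

Let $F$ be the event that all $K$ cycles succeed.

**Theorem 2.** *Let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ be distinct and numbered as above, and let $L$ be a common length of the three tests. For every $K\ge1$ and $\epsilon>0$, the unique risked equilibrium of the staggered market with $T=9LK$ and event $F$ satisfies*
$$\pi(0)-\pi_0^*=\Gamma\epsilon,\qquad \Gamma\ge(3/2)^{K-2},$$
*where $\Gamma$ does not depend on $\epsilon$.*

To see the mechanism, consider the gaps $u=z_1-z_2$ and $v=z_2-z_3$ at the end of a successful cycle, and suppose the tests are perfect. Seen from the start of the cycle's second block, its first branch has gaps $(u+v,0)$ and its second has gaps $(0,u+v)$. During the first block, firm 1 counts on the first branch while firm 3 fears the second. The gaps at the start of the cycle are then $(u+v,u+v)$, so their sum has doubled.

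Theorem 1(ii) shows that the hypothesis is sharp. If two of the three risk sets coincide, the amplification is at most $13(T+1)$ for every event $F$.

**Corollary 1.** *In Theorem 2 choose $\epsilon=1/(3\Gamma)\le\frac13(2/3)^{K-2}$. Then $\pi(0)=4/3$, and all prices at non-leaf nodes are positive. In every scenario, total surplus in equilibrium falls short of the surplus from following the deterministic plan by at least*
$$\tfrac1{18}-(2T+2)\,\epsilon.$$

For fixed risk sets this tends to $1/18$ as $K\to\infty$. Since the loss occurs in every scenario, it does not depend on the choice of a coherent social risk measure.

**Example 1.** Let $\mathcal M$ be a fair coin, and let $\mathcal E_a[f]=(1-\lambda_a)\mathbb E[f]+\lambda_a\min f$ with $0\le\lambda_1<\lambda_2<\lambda_3<1$. Theorem 2 applies however small the $\lambda_a$ are. These risk sets are polyhedral, strictly positive and nested, so they meet the conditions on risk sets in the welfare theorems of Ferris and Philpott (2022).

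**Example 2.** Let outcomes $1,2,3$ have probabilities $0.9$, $0.09$ and $0.01$. Firm 1 is risk neutral. Firms 2 and 3 put weight $0.1$ on the mean, and weight $0.9$ on the average of the worst 10% and 1% of outcomes respectively. Then $G_{12}=G_{13}=\{1\}$ and $G_{23}=\{1,2\}$ are tests of length 1. With 180 stages the amplification exceeds 1400, whereas in a complete market it is at most 13.

**Example 3.** Let $\mathcal M=\{\text{good},\text{bad}\}$ and $\mathcal D_a=\{\nu:p\le\nu(\text{bad})\le ap\}$, where $0<p<1/3$. Here $\tau=2p$. Lemma 2 applies to the indicator of the good outcome with $d=p$ and $V=3p$, so we may take $L=\lceil120/p\rceil\le242/\tau$. Hence $\Gamma\ge\frac49e^{c\tau T}$ for an absolute constant $c>0$. Theorem 1(i) gives $\Gamma\le13e^{2\tau T}$, so the order $\tau T$ of that exponent cannot be improved.

### 4.2. A common risk measure

Differences in contract positions can take the place of differences in risk measures. Suppose that firm $a$ has sold $\ell_{at}$ units of stage-$t$ product to consumers at a price fixed before stage 0. Apart from a constant, this subtracts $\pi(n)\ell_{at}$ from $Z_a(n)$.

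Let $\ell=2T+3$, which exceeds any equilibrium capacity. Firm 1 has $\ell_{1t}=\ell$ at all stages $t<T$, and firm 3 has no contract. Firm 2 has $\ell_{2t}=\ell$ when $6L\le(t\bmod 9L)<9L$, and no contract otherwise.

**Theorem 3.** *Suppose all three firms have the same risk set $\mathcal D$, and that $\mathcal D$ is not a singleton. There is an $L$ such that, for every $K\ge1$, the staggered market with $T=9LK$, these contracts and a suitable event $F$ has a unique risked equilibrium. The conclusions of Theorem 2 and Corollary 1 hold for it.*

By Theorem 1(iii), no contract positions can produce this effect with two firms.

### 4.3. Smooth costs

We now let every firm build at every stage. Put $X_{-1}^*=3$ and $\bar y_t=(X_t^*-X_{t-1}^*)/3$, and replace the costs in the staggered market by
$$C_{at}(y)=(T-t)y+\frac{(y-\bar y_t)^2}{2\sigma_{at}},\qquad y\ge0,$$
with $\sigma_{at}>0$. There are no contracts, and we still have $\pi_t^*=1$.

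**Theorem 4.** *For each $T$ and all sufficiently small $\epsilon$, this market has exactly one risked equilibrium in which all investments are positive and $|X(n)-X_{t(n)}^*|\le\frac12$ at all non-leaf nodes. It has the following properties.*

*(i) Take the risk sets, $T$ and $F$ of Theorem 2. Let $\sigma_{at}=R$ for $a=j(t)$ and $\sigma_{at}=1$ otherwise. If $R$ exceeds a constant that depends only on $L$, then $\pi(0)-\pi_0^*\ge(3/2)^{K-2}\epsilon$.*

*(ii) If $\sigma_{at}$ does not depend on $t$ and the risk sets have a common element, then $|\pi(0)-\pi_0^*|\le2\epsilon$ for every event $F$.*

## 5. Discussion

The welfare theorems for risked equilibrium describe what happens when all risks can be traded. Our results show that making the risks small is not always a substitute for trading them. The cost of a missing risk market cannot be judged from the size of the physical uncertainty alone, since the market itself may create almost all of the price risk.

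They also bear on the use of the social plan as a benchmark. In Corollary 1 the first investor builds too little, the price is a third above the benchmark, and the data are almost certain. An observer might suspect market power, although every agent is a price taker. Numerical experiments with two investing firms, or with two types of uncontracted investor, could not reveal exponential amplification in this model, by Theorem 1.

The constructions rely on a long horizon, on news that arrives in a particular pattern, and on changes in the identity of the marginal investor. Theorem 4(ii) shows that, for uncontracted firms with quadratic costs and intersecting risk sets, constant curvature removes the effect. We have not shown that amplification is typical, and we have not treated reservoirs with limits on storage and release. It would be useful to know which river networks satisfy a bound like Theorem 1(iii).

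## References

Abada I, de Maere d'Aertrycke G, Smeers Y (2017) On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach. *Mathematical Programming* 165(1):5–69.

Allen F, Morris S, Shin HS (2006) Beauty contests and iterated expectations in asset markets. *Review of Financial Studies* 19(3):719–752.

Artzner P, Delbaen F, Eber JM, Heath D (1999) Coherent measures of risk. *Mathematical Finance* 9:203–228.

Bernheim BD (1984) Rationalizable strategic behavior. *Econometrica* 52(4):1007–1028.

Crandall MG, Ishii H, Lions PL (1992) User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society* 27(1):1–67.

Ferris M, Philpott A (2022) Dynamic risked equilibrium. *Operations Research* 70(3):1933–1952.

Gérard H, Leclère V, Philpott A (2018) On risk averse competitive equilibrium. *Operations Research Letters* 46(1):19–26.

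Harrison JM, Kreps DM (1978) Speculative investor behavior in a stock market with heterogeneous expectations. *Quarterly Journal of Economics* 92(2):323–336.

Heath D, Ku H (2004) Pareto equilibria with coherent measures of risk. *Mathematical Finance* 14(2):163–172.

Khajepour I, Pritchard G, Ralph D, Zakeri G (2025) On monotone completion of risk markets: Limit results for incomplete risk markets. arXiv:2504.18436.

Khorrami P, Mendo F (2021) Rational sentiments and financial frictions. Working paper.

Lucas RE, Prescott EC (1971) Investment under uncertainty. *Econometrica* 39(5):659–681.

Mailath GJ, Postlewaite A, Samuelson L (2004) Sunk investments lead to unpredictable prices. *American Economic Review* 94(4):896–918.

Mandler M (2013) Endogenous indeterminacy and volatility of asset prices under ambiguity. *Theoretical Economics* 8:729–750.

Manuelli R, Peck J (1992) Sunspot-like effects of random endowments. *Journal of Economic Dynamics and Control* 16(2):193–206.

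Philpott AB, Ferris MC, Wets RJB (2016) Equilibrium, uncertainty and risk in hydro-thermal electricity systems. *Mathematical Programming B* 157(2):483–513.

Ralph D, Smeers Y (2015) Risk trading and endogenous probabilities in investment equilibria. *SIAM Journal on Optimization* 25(4):2589–2611.

Shin S, Na S, Anitescu M (2022) Near-optimal performance of stochastic predictive control. arXiv:2210.08599.

# Appendices

## Appendix A: Valuations and tests: proofs of lemmas

*Proof of Lemma 1.* (i) Put $J(n)=\theta_a(n)-\alpha_a(n)x_a(n_-)$. Maximizing $\theta_a(0)$ is the same as maximizing $J(0)$. We have $J=0$ on $\mathcal L$, and elsewhere
$$J(n)=(\pi(n)+e_a(n)-\alpha_a(n))\,x_a(n)+\mathcal E_{an}[x_a(n)\alpha_a+J].\tag{4}$$
Let $r(n)$ be the right side of (1) minus its left side. If $r=0$ at all non-leaf nodes strictly below $n$, then by induction $J=0$ strictly below $n$ for every policy, and $J(n)=r(n)x_a(n)$. So if (1) holds everywhere, every policy is optimal.

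Otherwise take a deepest node with $r(n)\ne0$. Since $x_a(n)>0$, a small change in $x_a(n)$ increases $J(n)$. It affects $J$ only at $n$ and its predecessors, so $J(0)$ increases by strict monotonicity.

(ii) By translation equivariance, $\theta_a(0)$ is a strictly increasing function of the total profits in the scenarios. Adding $h$ to $x_a(n)$ changes the total in each scenario through $m\in n_+$ by $h(\pi(n)+e_a(n)-\alpha_a(n)+\alpha_a(m))$, and leaves the other totals unchanged. If (2) fails, a small $h$ of the appropriate sign makes all these changes positive. $\square$

*Proof of Lemma 2.* Let
$$G=\Big\{(\xi_1,\dots,\xi_L):\ \sum_i f(\xi_i)\ge L(\mathcal E_a[f]-d/2)\Big\}.$$
By backward induction, $\mathcal E_a^L[1_G]$ is the least probability of $G$ over all laws whose one-step conditional distributions lie in $\mathcal D_a$. Under any such law the conditional means of $f(\xi_i)$ are at least $\mathcal E_a[f]$. The sum of the deviations from these means has mean zero and variance at most $LV$. Chebyshev's inequality shows that $G$ fails with probability at most $4V/(Ld^2)\le0.1$.

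For $b$, take independent outcomes with a distribution attaining $\mathcal E_b[f]$. The same inequality gives $G$ probability at most $0.1$.

Finally, a point of $\mathcal D_b\setminus\mathcal D_a$ can be strictly separated from $\mathcal D_a$ by a linear function. Shifting and rescaling this function gives $f$. $\square$

## Appendix B: Blocks and cycles

Here $z$ satisfies (3). We use only the monotonicity, translation equivariance and positive homogeneity of the $\mathcal E_a$, and we allow these valuations to change from one block to the next.

**Lemma 3.** *Let $n$ be a node at the start of a block. Suppose that the value of $z$ at the descendants of $n$ at the end of the block depends only on the $b$-word of the block. If $b=2$, suppose also that these descendants are not leaves. Then for every $a$,*
$$z_a(n)-z_b(n)=\mathcal E_a^L[z_a-z_b],$$
*where the right side uses the values at the end of the block.*

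*Proof.* By backward induction, $z$ at any descendant within the block depends only on the part of the $b$-word seen so far. Consider a node $n'$ whose children are at stage $t$.

If $j(t)\ne b$, all the children carry the same vector $z$. Then (3) shifts this vector by a multiple of $(1,1,1)$, and the differences are unchanged.

If $j(t)=b$, the children are not leaves, because blocks end at stages with $j(t)=2$. So $z_b=0$ at every child, and
$$z_a(n')-z_b(n')=\mathcal E_a[z_a]-\mathcal E_b[z_b]=\mathcal E_a[z_a-z_b].$$
There are $L$ steps of this kind, and composing them gives the result. $\square$

For a vector $z$ write $u(z)=z_1-z_2$, $v(z)=z_2-z_3$ and $s(z)=u(z)+v(z)$.

**Lemma 4.** *Let $n$ be a node at the start of a cycle. Suppose that at its descendants at the end of the cycle, $z=\bar z$ if the cycle succeeds and $z=0$ otherwise. Let $u=u(\bar z)\ge0$, $v=v(\bar z)\ge0$ and $s=u+v$. Then*
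$$u(z(n))\ge0.72s,\qquad v(z(n))\ge0.72s,\qquad s(z(n))\ge1.53s,$$
*and $\pi(n)-1=u(z(n))$. At every descendant of $n$ within the cycle, any two components of $z$ differ by at most $2s$.*

*Proof.* We first compute the gaps at the start of the second block, on each of the two branches.

Suppose the first 2-word is in $G_{13}$. The third block is then irrelevant to success, so by Lemma 3 with $b=1$ it leaves the differences unchanged. Apply Lemma 3 to the second block with $b=3$. With $A_a=\mathcal E_a^L[1_{G_{12}}]$, it gives $z_1-z_3=A_1s$ and $z_2-z_3=A_2v$. The gaps are
$$u'=A_1s-A_2v\ge0.9s-0.1v,\qquad v'=A_2v\ge0.$$

Suppose instead that the first 2-word is not in $G_{13}$. Now the second block is irrelevant, and we apply Lemma 3 to the third block with $b=1$. With $B_a=\mathcal E_a^L[1_{G_{23}}]$, it gives $z_2-z_1=-(1-B_2)u$ and $z_3-z_1=-(1-B_3)s$. The gaps are
$$u''=(1-B_2)u\ge0,\qquad v''=(1-B_3)s-(1-B_2)u\ge0.9s-0.1u.$$

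Now apply Lemma 3 to the first block, with $b=2$ and $G=G_{13}$:
$$u(z(n))=\mathcal E_1^L[u'1_G+u''(1-1_G)]\ge0.9u',$$
$$-v(z(n))=\mathcal E_3^L[-v'1_G-v''(1-1_G)]\le\mathcal E_3^L[v''1_G]-v''\le-0.9v''.$$
Each gap is therefore at least $0.9\times0.8s=0.72s$, and their sum is at least $0.9(1.8s-0.1s)=1.53s$.

The first outcome of the cycle belongs to the 1-word of the first block, so it is irrelevant to success. The children of $n$ thus carry a common vector, which has the same differences as $z(n)$ and has $z_1=0$. Hence $\pi(n)-1=-\mathcal E_2[z_2]=u(z(n))$.

Finally, the proof of Lemma 3 shows that within a block each $z_a-z_b$ stays between its extreme values at the end of the block. The components of $z$ thus differ by at most $s$ in the second and third blocks. Since $u',v',u'',v''\in[0,s]$, they differ by at most $2s$ in the first. $\square$

## Appendix C: Proofs of main results

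*Proof of Theorem 1.* We compare pairs of nodes, in the manner of the doubling of variables used for comparison principles (Crandall et al. 1992). Adjoin the deterministic plan to the tree as a separate path with the same initial capacities. Equations (1) and (2) hold on this path too. For nodes $n,n'$ at the same stage, write $n\succeq n'$ if $X(n_-)\ge X(n'_-)$. Define
$$W_t^{ab}=\max\{\alpha_a(n)-\alpha_b(n'):\ t(n)=t(n')=t,\ n\succeq n'\},\qquad W_t=\max_{a,b}W_t^{ab}.$$
Then $W_T\le2\epsilon_T$. Let $n\succeq n'$ be at stage $t<T$. There are two cases.

If $X(n)\ge X(n')$, then $\pi(n)\le\pi(n')$, and $m\succeq m'$ for all children $m$ of $n$ and $m'$ of $n'$. By (2),
$$\alpha_a(n)-\alpha_b(n')\le W_{t+1}^{ab}+2\epsilon_t.\tag{5}$$
This case includes $n=n'$.

If $X(n)<X(n')$, then some firm $c$ invests strictly less at $n$ than at $n'$. Convexity of $C_{ct}$ gives $\alpha_c(n)\le\alpha_c(n')$, so
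$$\alpha_a(n)-\alpha_b(n')\le[\alpha_a(n)-\alpha_c(n)]+[\alpha_c(n')-\alpha_b(n')].\tag{6}$$

We next show that $W_t\le4\gamma\epsilon$ for all $t$, in each part of the theorem.

(i) Let $S_t$ be the maximum of $\alpha_a(n)-\alpha_b(n)$ over all firms and all nodes at stage $t$. Over a set of siblings, $\alpha_b$ varies by at most $W_{t+1}$. Write
$$\mathcal E_{an}[\alpha_a]-\mathcal E_{bn}[\alpha_b]=(\mathcal E_{an}[\alpha_a]-\mathcal E_{an}[\alpha_b])+(\mathcal E_{an}[\alpha_b]-\mathcal E_{bn}[\alpha_b]).$$
Then (1) gives $S_t\le2\epsilon_t+S_{t+1}+\tau W_{t+1}$. By (5) and (6), $W_t\le\max\{W_{t+1}+2\epsilon_t,\,2S_t\}$. So $N_t=\max\{W_t,2S_t\}$ satisfies $N_T\le4\epsilon_T$ and $N_t\le(1+2\tau)N_{t+1}+4\epsilon_t$. This gives $W_t\le4(1+2\tau)^T\epsilon$.

(ii) and (iii). We may assume that both classes are nonempty. In (iii) each firm is its own class. For $a,b$ in the same class we have $|\alpha_a(n)-\alpha_b(n)|\le\beta$, where $\beta=2\epsilon$ in (ii), by induction in (1), and $\beta=0$ in (iii).

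Let $Y_t$ be the maximum of $W_t^{ab}$ over $a,b$ in different classes. For such a pair, the firm $c$ in (6) shares a class with $a$ or with $b$. One bracket is then at most $\beta$, and the other is at most $Y_{t+1}+2\epsilon_t$ by (5). Thus $Y_t\le Y_{t+1}+2\epsilon_t+\beta$, and so $Y_t\le2\epsilon+T\beta$.

For $a,b$ in the same class, take $c$ in the other class and write
$$\alpha_a(n)-\alpha_b(n')=[\alpha_a(n)-\alpha_c(n)]+[\alpha_c(n)-\alpha_b(n')]\le2Y_t.$$
Hence $W_t\le4\epsilon+2T\beta=4\gamma\epsilon$. Only (2) was used in (iii).

It remains to bound prices. Put $H=4\gamma\epsilon$. Let $n_0,\dots,n_t=n$ be the path to $n$, and let $n_{t+1}$ be a child of $n$. Suppose $X(n)\ge X_t^*$; the other case is symmetric. Let $r$ be the least index such that $X(n_i)\ge X_i^*$ for all $r\le i\le t$.

Fix a firm $a$ and put $f_i=\alpha_a(n_i)-\alpha_{ai}^*$. The capacity entering $n_r$ is at most that entering stage $r$ of the plan, so $f_r\ge-H$. Similarly $f_{t+1}\le H$. Since $\alpha_a$ varies by at most $H$ over siblings, (2) gives
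$$0\le\pi_i^*-\pi(n_i)\le f_{i+1}-f_i+\epsilon_i+H,\qquad r\le i\le t.$$
Summing over $i$ yields $0\le\pi_t^*-\pi(n)\le(t+3)H+\epsilon\le(4t+13)\gamma\epsilon$. $\square$

*Proof of Theorem 2.* Uniqueness was shown with (3). The vector $z(n)$ depends only on the shocks below $n$. At the end of cycle $k$ it is therefore $0$ if some cycle has already failed, and otherwise it is a vector $z^k$ that does not depend on the history. Let $z^0=z(0)$.

We have $z^K=(0,0,-\epsilon)$, with gaps $(0,\epsilon)$. Repeated use of Lemma 4 shows that each $z^k$ has nonnegative gaps and that $s(z^k)\ge1.53^{K-k}\epsilon$. It also gives
$$\pi(0)-1=u(z^0)\ge0.72\,s(z^1)\ge0.72\times1.53^{K-1}\epsilon\ge(3/2)^{K-2}\epsilon.$$
The left side is proportional to $\epsilon$ because (3) is positively homogeneous. $\square$

*Proof of Corollary 1.* We have $\pi(0)=4/3$, so $X(0)-X_0^*=-1/3$. For $k\ge1$, Lemma 4 gives $s(z^k)\le s(z^1)\le1/(3\times0.72)<1/2$. At every node one component of $z$ is zero, so the last part of Lemma 4 gives $|z_a|<1$. Hence $\pi$ and $\alpha$ are positive at non-leaf nodes.

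Along a scenario with total capacities $X_t$ and $X_{-1}=3$, the building cost is
$$\sum_{t<T}(T-t)(X_t-X_{t-1})=\sum_{t<T}(X_t-3).$$
Before decommissioning, the equilibrium surplus minus the surplus of the plan is therefore
$$\sum_{t<T}\int_{X_t^*}^{X_t}(P_t(X)-1)\,dX=-\sum_{t<T}\int_0^{X_t-X_t^*}g(w)\,dw\le-\frac1{18}.$$
Here every integral of $g$ is nonnegative, and the first equals $1/18$. Decommissioning costs are nonnegative in equilibrium, and at most $\epsilon X_{T-1}^*=(2T+2)\epsilon$ under the plan. $\square$

*Proof of Theorem 3.* Let $\mathcal E$ be the common valuation, and let $\bar{\mathcal E}[f]=-\mathcal E[-f]$ be the corresponding maximum over $\mathcal D$. As before, market clearing forces $\alpha_{j(t)}=T-t$ and $0<x_a<\ell$. The net position $\tilde x_a(n)=x_a(n)-\ell_{at}$ is thus negative when firm $a$ has a contract and positive otherwise.

Set $\ell_{a,-1}=\ell_{a0}$. The profit of firm $a$ is the expression in Section 2 with $\tilde x_a$ in place of $x_a$, less $\alpha_a(n)(\ell_{at}-\ell_{a,t-1})$ at non-leaf nodes. This extra term is deterministic, since only firm 2 changes its contract, and it does so when $\alpha_2=T-t$. The substitution is valid at the leaves because only firm 3 has a shock. Up to a constant, the firm therefore maximizes $J(0)$, where $J$ satisfies (4) with $\tilde x_a$.

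If $J=0$ at the children of $n$, then
$$J(n)=\tilde x_a(n)\,(\pi(n)-\alpha_a(n)+\mathcal F[\alpha_a]),$$
where $\mathcal F=\mathcal E$ for $\tilde x_a(n)>0$ and $\mathcal F=\bar{\mathcal E}$ for $\tilde x_a(n)<0$. The deepest-node argument of Lemma 1 shows that (1) is necessary, with $\bar{\mathcal E}$ in place of $\mathcal E$ whenever the firm has a contract.

This condition is also sufficient. It places $\alpha_a(n)-\pi(n)$ between $\mathcal E[\alpha_a]$ and $\bar{\mathcal E}[\alpha_a]$. By induction every policy then has $J\le0$, with equality for policies whose net positions have the signs above. So the equilibrium is unique, and is given by (3) with these valuations.

Choose distinct $\nu,\nu'\in\mathcal D$ and apply Lemma 2 to $\{\nu\}$ and $\{\nu'\}$. This gives $L$ and a set $G$ with $\bar{\mathcal E}^L[1_G]\ge0.9$ and $\mathcal E^L[1_G]\le0.1$. Firm 1 always uses $\bar{\mathcal E}$ and firm 3 always uses $\mathcal E$. Firm 2 uses $\mathcal E$ in the first two blocks of a cycle and $\bar{\mathcal E}$ in the third. Hence $G$ is a test for $(1,3)$ in the first block, for $(1,2)$ in the second, and for $(2,3)$ in the third.

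Define $F$ using $G$ for all three tests. The proofs of Lemma 4, Theorem 2 and Corollary 1 now apply unchanged, since contract payments cancel in total surplus. $\square$

*Proof of Theorem 4.* Put $\hat X(n)=X(n)-X_t^*$ and $\hat\alpha_a(n)=\alpha_a(n)-(T-t)$, where $t=t(n)$. In the stated region, the equilibrium conditions are
$$\hat\alpha_a(n)=-\hat X(n)+\mathcal E_a[\hat\alpha_a],\qquad \hat X(n)=\hat X(n_-)+\sum_a\sigma_{at}\hat\alpha_a(n),$$
with $\hat X(0_-)=0$ and $\hat\alpha=e$ on $\mathcal L$. Define
$$q_T=0,\qquad q_t=\Big(\sum_a\sigma_{at}+\frac1{1+q_{t+1}}\Big)^{-1}.$$
Backward substitution shows that there is a unique solution, of the form $\hat\alpha_a(n)=z_a(n)-q_t\hat X(n_-)$. Here $z=e$ on $\mathcal L$ and, writing $\delta_a(n)=\mathcal E_a[z_a]$ and $\phi_t=q_t(\sigma_{at})_{a\in\mathcal A}$,
$$z_a(n)=\delta_a(n)-\phi_t\cdot\delta(n),\qquad \pi(0)-1=-\frac{\phi_0\cdot\delta(0)}{1+q_1}.\tag{7}$$
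The components of $\phi_t$ are positive and sum to less than 1. The solution is proportional to $\epsilon$, so it lies in the stated region when $\epsilon$ is small.

(i) We have $1/(R+3)\le q_t\le1/(R+2)$. So $\phi_t$ is within $5/R$ of the $j(t)$th unit vector in the 1-norm. Let $\|\cdot\|$ be the maximum norm over firms and over the nodes of a stage. One backward step of (3) or (7) is 2-Lipschitz and maps $0$ to $0$. On the same data $z$, the two steps differ by at most $(5/R)\|z\|$.

Start both recursions from the data of Lemma 4. At every stage of the cycle they differ by at most $9L\,2^{9L}(5/R)\|\bar z\|$. Choose $R$ so that this is at most $\|\bar z\|/1000$.

Suppose that $\bar z$ has nonnegative gaps and that $\|\bar z\|\le2s$, where $s=s(\bar z)$. The two recursions then differ by at most $0.002s$. By Lemma 4, the vector $z'$ produced by (7) at the start of the cycle has nonnegative gaps and $s(z')\ge1.526s$. The vector produced by (3) has second component zero, so its norm is at most the sum of its gaps. Hence $\|z'\|\le s(z')+0.006s\le2s(z')$.

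The suppositions thus pass from one cycle to the preceding one, and they hold for $(0,0,-\epsilon)$. At the end of the first cycle we get $s\ge(3/2)^{K-1}\epsilon$. Finally, $-\phi_0\cdot\delta(0)=z_1(0)-\delta_1(0)$. Under (3) this difference is $\pi(0)-1\ge0.72s$, so under (7) it is at least $0.716s$. Since $q_1\le1/R<0.001$, we obtain $\pi(0)-1\ge\frac23s\ge(3/2)^{K-2}\epsilon$.

(ii) Now $\phi_t=\kappa_tw$, where $w$ is a fixed probability vector and $0<\kappa_t<1$. Let $\mu$ be a common element of the risk sets, so that $\delta_b\le\mathbb E_\mu[z_b]$ for every $b$. Taking maxima over the nodes at stage $t$, define
$$h_t=\max\{0,\ \max_n w\cdot z(n)\},\qquad m_{at}=\max_n(-z_a(n)).$$
Since $w\cdot z(n)=(1-\kappa_t)\,w\cdot\delta(n)$, we have $h_t\le(1-\kappa_t)h_{t+1}$. Also
$$\begin{aligned}-z_a(n)&=-(1-\kappa_tw_a)\delta_a(n)+\kappa_t\sum_{b\ne a}w_b\delta_b(n)\\&\le(1-\kappa_tw_a)\,m_{a,t+1}+\kappa_t\,\mathbb E_\mu[w\cdot z-w_az_a]\ \le\ m_{a,t+1}+\kappa_th_{t+1}.\end{aligned}$$
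Hence $m_{at}+h_t\le m_{aT}+h_T\le2\epsilon$ and $h_t\le\epsilon$. It follows that $-2\epsilon\le w\cdot\delta(0)\le\epsilon$, and (7) gives $|\pi(0)-1|\le2\epsilon$. $\square$
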